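# Probabilistic robust double auction mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double auction mechanisms that may randomize, are dominant strategy incentive compatible, are individually rational and budget balanced in every realization, and break ties against trade. We assume that the worst types get zero payoff. Our main result is that such a mechanism is weakly non-bossy if and only if it is equivalent to a generalized posted price mechanism. In such a mechanism, a distribution of price vectors is fixed in advance for each set of traders, and the other players can only lower the probability that a price vector is used. This extends the theorem of Yoon (2021) to probabilistic allocation rules, removes its common price assumption, and supplies a converse. For deterministic mechanisms, non-bossiness in the allocation alone is enough. For probabilistic mechanisms, we show that the verbatim form of Yoon's non-bossiness is not. We also show that the strongly non-bossy mechanisms in our class are all equivalent to lotteries over deterministic non-bossy ones if and only if there are at most three players.

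Keywords: double auction, posted price, probabilistic mechanism, non-bossiness, budget balance

JEL Classification: C72; D47; D82

## 1 Introduction

A double auction collects offers from sellers and bids from buyers, and then decides who trades and on what terms. Chance often takes part in this decision. The long side of the market may be rationed by lot, and the price itself may be drawn at random. It is therefore natural to ask how much freedom randomization gives to the designer of a market.

In this paper, we consider *robust* mechanisms: truth-telling is a dominant strategy, no player regrets participating, and the budget is exactly balanced. With one seller and one buyer, these are the lotteries over posted prices (Hagerty and Rogerson, 1987; Čopič and Ponsatí, 2016). With many sellers and buyers, Yoon (2021) shows that a *deterministic* robust mechanism posts a constant price for each set of traders, provided that it has a common price, leaves zero payoff to the worst types, and is non-bossy. He observes that the converse fails, and he leaves open both the selection of traders and the extension to probabilistic mechanisms. Our purpose is to give an exact characterization that covers probabilistic mechanisms.

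In the next section, we keep Yoon's assumption on the worst types and his tie-breaking convention, and we drop the common price. We call a mechanism *weakly non-bossy* if two conditions hold for each set of traders. A member cannot raise the payoff he gets from this set by misreporting, and the set does not become less likely when all outsiders withdraw. We first establish that the former condition makes each set trade at a random price vector whose distribution its members cannot affect. We next establish that the latter condition, which concerns only the allocation, bounds this distribution by one that nobody can affect. These two properties characterize the weakly non-bossy mechanisms.

For deterministic mechanisms our assumptions are weaker than Yoon's, and for bilateral trade they hold automatically. Both earlier characterizations are thus special cases. For probabilistic mechanisms some new formulation of non-bossiness is unavoidable: we give an example that satisfies the usual definition word for word but lets a losing bid set the price. Section 3 shows that the probabilistic case cannot be reduced to lotteries over deterministic non-bossy mechanisms once there are four players. Section 4 concludes.

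The closest other work is Paes Leme *et al.* (2023). They show that, in incentive compatible and non-bossy mechanisms on rich domains, payments are a function of the allocation. They describe the single-parameter case with deterministic allocations by decision lists, and they do not need a common price. Miyagawa (2001) and Svensson and Larsson (2002) obtain fixed prices in related assignment problems. In these papers non-bossiness restricts payments directly. Non-bossiness in the allocation alone, studied by Mishra and Quadir (2014), does not generally fix prices, as the second-price auction shows. In our setting budget balance closes the gap.

Several papers study trading mechanisms without non-bossiness. Babaioff *et al.* (2024) characterize the deterministic robust mechanisms for one seller and two buyers in which non-traders pay nothing. Segal-Halevi *et al.* (2016) construct a probabilistic robust mechanism whose price is a non-trader's report. Babaioff *et al.* (2026) show that probabilistic bilateral mechanisms go well beyond posted prices if money may be burned.

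Similar questions arise outside trading. Kuzmics and Steg (2017) show that deterministic robust public good mechanisms with zero payoff for the lowest types use fixed cost shares. Our Lemma 3 is a probabilistic counterpart of their result. Pycia and Ünver (2015) ask in general when a probabilistic mechanism decomposes into deterministic ones with the same properties.

## 2 The main characterization

There are $m\ge1$ sellers, each with one unit of a good, and $n\ge1$ buyers, each wanting one unit. Let $N$ be the set of all players. Seller $i$'s valuation $s_i$ and buyer $j$'s valuation $b_j$ lie in $[0,1]$. To treat both sides alike, define the *type* of a buyer by $t_j=b_j$ and that of a seller by $t_i=-s_i$. Thus $t_k\in[\ell_k,h_k]$, where this interval is $[0,1]$ for a buyer and $[-1,0]$ for a seller, and $\ell_k$ is the worst type. For $T\subseteq N$, let $V_T=\prod_{k\in T}[\ell_k,h_k]$ and write $t=(t_T,t_{-T})$. We write $z\ll t$ when $z_k<t_k$ in every coordinate.

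An *outcome* is a pair $(T,z)$. The set $T$ of traders contains equally many sellers and buyers, so no unit is wasted, and it may be empty. The vector $z\in\mathbb R^N$ lists the payments made, a receipt being a negative payment. Player $k$'s payoff is $t_k\mathbf 1[k\in T]-z_k$.

A *mechanism* assigns to each $t\in V_N$ a Borel probability measure $M(t)$ on outcomes. It is *deterministic* if every $M(t)$ is a point mass. It is *ex-post individually rational* and *ex-post budget balancing* if, for every $t$ and $M(t)$-almost every outcome,
$$z_k\le t_k\mathbf 1[k\in T]\quad\forall k\in N, \tag{IR}$$
$$\sum_{k\in N}z_k=0. \tag{BB}$$
Payments are then bounded. Let $\mu_T(t)$ be the probability that the set of traders is $T$, and let $X_{T,k}(t)$ be the integral of $z_k$ over this event. Player $k$'s probability of trade and expected payoff are
$$p_k(t)=\sum_{T\ni k}\mu_T(t)\qquad\text{and}\qquad u_k(t)=t_kp_k(t)-\sum_TX_{T,k}(t).$$
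The mechanism is *dominant strategy incentive compatible* if
$$u_k(t)\ge t_kp_k(r,t_{-k})-\sum_TX_{T,k}(r,t_{-k})\quad\forall k,\ \forall t,\ \forall r. \tag{IC}$$

Like Yoon (2021), we adopt the convention that indifferent players do not trade. For lotteries, this reads
$$p_k(\ell_k,t_{-k})=0,\ \text{ and }\ p_k \text{ is left-continuous in } t_k. \tag{TB}$$
We call a mechanism *robust* if it satisfies (IC), (IR), (BB) and (TB). Two mechanisms are *equivalent* if they have the same functions $\mu_T$ and $X_{T,k}$. They then select each set of traders with the same probability and, given that set, charge the same expected payments.

We use the following standard fact from Myerson (1981).

**Lemma 1.** *Let $a:[\ell,h]\to[0,1]$ and $c:[\ell,h]\to\mathbb R$. The report $r=t$ maximizes $ta(r)-c(r)$ for every $t$ if and only if $a$ is weakly increasing and*
$$ta(t)-c(t)=\ell a(\ell)-c(\ell)+\int_\ell^ta(r)\,dr\quad\forall t.$$

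The first two assumptions are Yoon's. Our characterization does not need the first, and we record it only to show what it adds.

**Assumption 1.** (Common price) At every $t$, almost surely, all trading sellers receive the same amount and all trading buyers pay the same amount.

**Assumption 2.** (Zero payoff for the worst type) $u_k(\ell_k,t_{-k})=0$ for all $k$ and $t_{-k}$.

**Assumption 3.** (Weak non-bossiness) For every nonempty set $T$ of traders and every $t$:

(i) for each $k\in T$, the report $r=t_k$ maximizes $t_k\mu_T(r,t_{-k})-X_{T,k}(r,t_{-k})$;

(ii) $\mu_T(t)\le\mu_T(t_T,\ell_{-T})$.

We call the expression in (i) player $k$'s *payoff from $T$*. Since (IC) already prevents him from raising his total payoff, part (i) only prevents him from shifting payoff toward one set of partners. Part (ii) says that a set of traders does not need outsiders in order to trade.

We compare Assumption 3 with three more familiar kinds of non-bossiness.

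- A deterministic mechanism is *non-bossy in allocation* if no player can change the set of traders without changing whether he trades.
- A deterministic mechanism is *non-bossy in Yoon's sense* if no player can change anyone's payment without changing his own allocation or payment.
- A mechanism is *strongly non-bossy* if, for all $k,r,r',t_{-k}$ and all Borel sets $E$ of outcomes,
$$|M(r',t_{-k})(E)-M(r,t_{-k})(E)|\le|p_k(r',t_{-k})-p_k(r,t_{-k})|. \tag{1}$$

Condition (1) says that the two lotteries can be coupled so that the outcome changes only when player $k$'s own allocation changes. For deterministic robust mechanisms it is the standard definition of Satterthwaite and Sonnenschein (1981). It is preserved under lotteries over robust mechanisms, because $p_k$ moves in the same direction in every component.

**Lemma 2.** *A robust mechanism satisfying Assumption 2 satisfies Assumption 3 in each of the following cases:*

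*(a) it is deterministic and non-bossy in allocation;*

*(b) it is deterministic, satisfies Assumption 1, and is non-bossy in Yoon's sense;*

*(c) it is strongly non-bossy.*

*Moreover, when $m=n=1$, every robust mechanism satisfies Assumptions 2 and 3.*

Proof: Write $J_kf(t)=\int_{\ell_k}^{t_k}f(r,t_{-k})\,dr$. Lemma 1 and Assumption 2 give $u_k=J_kp_k$. In particular, the non-traders in a deterministic mechanism pay nothing.

(a) Fix $t_{-k}$. All reports at which $k$ trades lead to the same set. His payoff from that set is his whole payoff at every report, and his payoff from any other set is zero. Hence (i) follows from (IC). If $T$ trades at $t$, lower the outsiders to their worst types one at a time. Each remains a non-trader, so the set of traders remains $T$. This gives (ii).

(b) By Assumption 1 and (BB), all traders face one price. This price is positive, since a trading seller has a positive payoff by (TB). The traders are therefore exactly the players with nonzero payments. A player who does not change his allocation does not change his payment, by (IC). He then changes no payment, and so does not change the set of traders. Thus (a) applies.

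(c) Fix $k$ and $t_{-k}$, and suppress the latter. For $r<r'$, let $D=M(r')-M(r)$. By (1), the event that $k$ trades maximizes $D(E)$ over all events $E$. Hence
$$D\ge0\text{ on outcomes with }k\in T,\qquad D\le0\text{ on outcomes with }k\notin T. \tag{2}$$
So $\mu_T$ is weakly increasing in the types of its members and weakly decreasing in the types of outsiders. This gives (ii).

For $T\ni k$, let $U_T(r)=r\mu_T(r)-X_{T,k}(r)$. On the outcomes with set $T$ we have $0\le D\le M(r')$, so (IR) at $r'$ yields
$$X_{T,k}(r')-X_{T,k}(r)\le r'\,[\mu_T(r')-\mu_T(r)].$$
That is, $U_T(r')-U_T(r)\ge(r'-r)\mu_T(r)$. Summing over finer and finer partitions and using $U_T(\ell_k)\ge0$, we get $U_T\ge J_k\mu_T$. For $T\not\ni k$, (IR) gives $-X_{T,k}\ge0$. These inequalities add up to $u_k\ge J_kp_k$, which holds with equality. Hence $U_T=J_k\mu_T$, and (i) follows from Lemma 1.

Finally, let $m=n=1$. When nobody trades, (IR) and (BB) force zero payments. So (TB) implies Assumption 2, part (i) is (IC), and part (ii) is vacuous. *Q.E.D.*

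For a nonempty set $T$ of traders, define the set of balanced price vectors
$$Z_T=\Big\{z\in\prod_{k\in T}[\ell_k,h_k)\ \Big|\ \sum_{k\in T}z_k=0\Big\}.$$
The members *accept* $z$ when $z\ll t_T$. For a finite measure $\nu$ on $Z_T$, let $F_\nu(t)=\nu\{z\mid z\ll t\}$ for $t\in V_T$. This distribution function determines $\nu$, and the same is true for signed measures. It vanishes when some $t_k=\ell_k$, and elsewhere it is the limit of $F_\nu(t')$ as $t'\to t$ with $t'\ll t$. Hence two finite measures coincide if their distribution functions agree almost everywhere.

The next lemma is the key step. Its proof begins by differentiating a budget identity once in each variable, a device familiar from Laffont and Maskin (1980) and from the differentiable case in Hagerty and Rogerson (1987). The main point is that the resulting mixed derivative is nonnegative, whatever the number of players and without any smoothness.

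**Lemma 3.** *Let $G(t)=\sum_{k\in T}t_k$. Suppose a Borel function $f:V_T\to[0,1]$ satisfies*
$$Gf=\sum_{k\in T}J_kf. \tag{3}$$
*Then $f=F_\nu$ almost everywhere, for some measure $\nu$ on $Z_T$ of mass at most one.*

Proof: Let $d=|T|$ and $H=\{z\in\mathbb R^T\mid G(z)=0\}$. Write $\partial=\prod_{k\in T}\partial_k$, and write $\partial_{-k}$ for the same product without $\partial_k$. Let $\mathcal D$ be the space of smooth functions $\varphi$ on $\mathbb R^T$ for which there is $\delta>0$ such that $\varphi(t)=0$ whenever some $t_k>h_k-\delta$. For $\varphi,\psi\in\mathcal D$, define
$$\Lambda(\varphi)=(-1)^d\int_{V_T}f\,\partial\varphi\,dt\qquad\text{and}\qquad K\psi(z)=\int_{y\ge0}\psi(z+y)\,dy.$$
For bounded $z$ the last integral runs over a bounded set. So $K\psi\in\mathcal D$ and $(-1)^d\partial K\psi=\psi$, which gives
$$\Lambda(K\psi)=\int_{V_T}f\psi\,dt. \tag{4}$$

We first show that $\Lambda(\varphi)$ depends only on the values of $\varphi$ on $H$. Integration by parts in $t_k$ gives $\int f\,\partial_{-k}\varphi=-\int J_kf\,\partial\varphi$. There are no boundary terms, because $J_kf$ vanishes at $\ell_k$ and $\varphi$ vanishes near $h_k$. Since $\partial(G\varphi)=G\,\partial\varphi+\sum_k\partial_{-k}\varphi$, equation (3) yields
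$$\Lambda(G\varphi)=(-1)^d\int_{V_T}\Big(Gf-\sum_kJ_kf\Big)\partial\varphi\,dt=0. \tag{5}$$
If a function in $\mathcal D$ vanishes on $H$, its quotient by the linear function $G$ extends smoothly across $H$ and belongs to $\mathcal D$. By (5), $\Lambda$ is zero on every such function.

We next show that $\Lambda(\varphi)\ge0$ whenever $\varphi\ge0$. Choose a smooth, compactly supported $\chi\ge0$ on $\mathbb R$ with $\int_{y\ge0}\chi(G(y))\,dy=1$. For $\varepsilon>0$, define two functions in $\mathcal D$:
$$\psi_\varepsilon(t)=\varepsilon^{-d}\varphi(t)\chi(G(t)/\varepsilon),\qquad \varphi_\varepsilon(z)=\int_{y\ge0}\varphi(z+\varepsilon y)\chi(G(y))\,dy.$$
Rescaling $y$ shows that $K\psi_\varepsilon=\varphi_\varepsilon$ on $H$. By the previous paragraph and (4),
$$\Lambda(\varphi_\varepsilon)=\Lambda(K\psi_\varepsilon)=\int_{V_T} f\psi_\varepsilon\,dt\ge0.$$
As $\varepsilon\to0$, $\partial\varphi_\varepsilon$ converges to $\partial\varphi$ uniformly on $V_T$. Hence $\Lambda(\varphi)\ge0$.

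A positive linear functional on the smooth compactly supported functions on an open set is integration against a locally finite measure (Hörmander, 1983, Theorem 2.1.7). Let $\nu$ be this measure for $\Lambda$ on $\Omega=\prod_k(-\infty,h_k)$. It is carried by $V_T$, since $\Lambda$ vanishes on functions supported outside $V_T$. It is carried by $H$, since $\int G^2\varphi\,d\nu=0$ for every test function $\varphi$ by (5). Thus $\nu$ is carried by $Z_T$.

The identity $\Lambda(\varphi)=\int\varphi\,d\nu$ extends to all $\varphi\in\mathcal D$ upon multiplying $\varphi$ by a compactly supported cutoff that equals one near $V_T$. For smooth $\psi$ with compact support in the interior of $V_T$, (4) and Fubini's theorem now give
$$\int f\psi\,dt=\int K\psi\,d\nu=\int\psi(t)\,\nu\{z\mid z\ll t\}\,dt.$$
So $f(t)=\nu\{z\mid z\ll t\}$ almost everywhere. Letting $t$ approach $h_T$ along points of equality shows that $\nu(Z_T)\le1$. *Q.E.D.*

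We can now describe the role of the traders' own types.

**Proposition 1.** *Let a robust mechanism satisfy Assumption 2 and Assumption 3(i). Then non-traders almost surely pay nothing. For every nonempty set $T$ of traders and every profile $w$ of the outsiders, there is a unique finite measure $\nu_T^w$ on $Z_T$ such that, for all $t_T$ and $k\in T$,*
$$\mu_T(t_T,w)=\int\mathbf 1[z\ll t_T]\,d\nu_T^w\qquad\text{and}\qquad X_{T,k}(t_T,w)=\int z_k\mathbf 1[z\ll t_T]\,d\nu_T^w.$$

*Remark:* In words, the set $T$ is offered a random balanced price vector and trades when every member accepts. The members' reports play no other role.

Proof: For $k\in T$, apply Lemma 1 to the pair $(\mu_T,X_{T,k})$. We find that $\mu_T$ is weakly increasing in $t_k$ and
$$t_k\mu_T-X_{T,k}=c_{T,k}(t_{-k})+J_k\mu_T,$$
where $c_{T,k}\ge0$ by (IR). Summing over $T\ni k$ and using $u_k=J_kp_k$, we get
$$\sum_{T\ni k}c_{T,k}+\sum_{T\not\ni k}(-X_{T,k})=0.$$
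Every term is nonnegative by (IR), so every term is zero. Since a non-trader's payment is never positive, it is almost surely zero. Moreover,
$$X_{T,k}=t_k\mu_T-J_k\mu_T\quad\forall k\in T. \tag{6}$$
By (BB), these quantities sum to zero over $k\in T$. Thus $f=\mu_T(\cdot,w)$ satisfies (3).

Since $p_k$ is a finite sum of the weakly increasing functions $\mu_T$ with $T\ni k$, (TB) passes to each summand. So $f$ vanishes when some $t_k=\ell_k$, and it is weakly increasing and left-continuous in each coordinate. Lowering one coordinate at a time shows that $f(t)=\sup\{f(t')\mid t'\ll t\}$ for $t\gg\ell_T$. In particular, $f$ is lower semicontinuous and hence Borel.

Lemma 3 gives a measure $\nu_T^w$ whose distribution function equals $f$ almost everywhere. Taking limits from below gives equality everywhere, and uniqueness follows. Finally, Fubini's theorem gives $J_kf(t)=\int(t_k-z_k)\mathbf 1[z\ll t]\,d\nu_T^w$, and (6) yields the formula for $X_{T,k}$. *Q.E.D.*

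Proposition 1(ii) of Yoon (2021) writes the price as a function of the non-traders' valuations under Assumptions 1 and 2 alone. The following example shows that this needs an additional hypothesis such as Assumption 3(i). Yoon's theorem itself remains true and follows from the Corollary below.

**Example 1.** There are two sellers and two buyers, and trade occurs in two regions only.

- Suppose $s_1,s_2<1/4<b_1,b_2$ and $\min\{b_1,b_2\}\le1/2$. The price is $1/4$. All four players trade if both bids are at most $1/2$. Otherwise the buyer with the higher bid trades with seller 1.
- Suppose $s_1,s_2<3/4<b_1,b_2$ and $\max\{s_1,s_2\}\ge1/2$. The price is $3/4$. All four players trade if both offers are at least $1/2$. Otherwise the seller with the lower offer trades with buyer 1.

The reports of any three players are compatible with at most one region. Given those reports, the fourth player either never trades or trades exactly when he accepts that region's price. So the mechanism is robust and satisfies Assumptions 1 and 2. Yet the set of all players, which leaves no non-trader, trades at two different prices.

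We turn to the outsiders. Let $\nu_T$ denote $\nu_T^w$ at $w=\ell_{-T}$.

**Proposition 2.** *Let a robust mechanism satisfy Assumption 2 and Assumption 3(i). If $\mu_T(t_T,w')\le\mu_T(t_T,w)$ for all $t_T$, then $\nu_T^{w'}(E)\le\nu_T^w(E)$ for all Borel sets $E$. In particular, Assumption 3(ii) implies $\nu_T^w\le\nu_T$ for all $w$.*

Proof: The function $f=\mu_T(\cdot,w)-\mu_T(\cdot,w')$ takes values in $[0,1]$. It satisfies (3), since that equation is linear. By Lemma 3, $f=F_\lambda$ almost everywhere for some measure $\lambda\ge0$. The distribution functions of $\nu_T^w$ and $\nu_T^{w'}+\lambda$ then agree almost everywhere, so these measures are equal. *Q.E.D.*

Thus the outsiders can remove weight from the posted prices, but they cannot add weight to any price. This suggests the following extension of Yoon's definition.

**Definition.** A *generalized posted price mechanism* specifies, for each nonempty set $T$ of traders, a measure $\nu_T$ on $Z_T$ and a selection function $\alpha_T(z,t_{-T})\in[0,1]$, Borel in $z$, such that $\alpha_T(z,\ell_{-T})=1$ and
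$$\sum_{T\ne\emptyset}\int\alpha_T(z,t_{-T})\mathbf 1[z\ll t_T]\,d\nu_T\le1\quad\forall t. \tag{7}$$
At $t$, the set $T$ trades at the price vector $z$ according to the measure $\alpha_T(z,t_{-T})\mathbf 1[z\ll t_T]\,\nu_T(dz)$. With the remaining probability nobody trades. Non-traders pay nothing.

Evaluating (7) at $(h_T,\ell_{-T})$ shows that each $\nu_T$ has mass at most one. We have:

**Theorem 1.** *Every generalized posted price mechanism is robust. A robust mechanism satisfies Assumption 2 of zero payoff for the worst type and Assumption 3 of weak non-bossiness if and only if it is equivalent to a generalized posted price mechanism. The measures $\nu_T$ are then unique. If the mechanism also satisfies Assumption 1, each $\nu_T$ is carried by the vectors in which all members trade at one price.*

Proof: Consider a generalized posted price mechanism. Conditions (IR), (BB), (TB) and Assumption 2 are immediate from the definition. If $k\in T$ has type $t_k$ and reports $r$, his payoff from $T$ is the integral of $(t_k-z_k)\mathbf 1[z_k<r]$ against a measure that does not depend on $r$. It is maximized at $r=t_k$. This gives Assumption 3(i), and summing over $T\ni k$ gives (IC). Assumption 3(ii) holds because $\alpha_T\le1=\alpha_T(\cdot,\ell_{-T})$. Assumptions 2 and 3 involve only $\mu$ and $X$, so they pass to every equivalent mechanism.

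Conversely, let a robust mechanism satisfy Assumptions 2 and 3. By Proposition 2 and the Radon–Nikodym theorem, $\nu_T^w$ has a density $\alpha_T(\cdot,w)$ with values in $[0,1]$ with respect to $\nu_T$. We take this density to be one at $w=\ell_{-T}$. By Proposition 1, the left side of (7) is $1-\mu_\emptyset(t)$, and the resulting generalized posted price mechanism is equivalent to the given one. The measure $\nu_T$ is unique because its distribution function must be $\mu_T(\cdot,\ell_{-T})$.

Under Assumption 1, $X_{T,k}=X_{T,l}$ for any two members $k,l$ on the same side. The signed measure $(z_k-z_l)\nu_T(dz)$ then has distribution function zero, so $z_k=z_l$ for $\nu_T$-almost every $z$. Since $T$ has equally many sellers and buyers and $z$ is balanced, the sellers' price equals the buyers' price. *Q.E.D.*

When $m=n=1$, Lemma 2 and Theorem 1 recover the known result that every robust mechanism is equivalent to a lottery over posted prices. For deterministic mechanisms, the theorem describes the selection of traders together with the terms of trade.

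**Corollary.** *A deterministic mechanism is robust and satisfies Assumptions 2 and 3 if and only if it has the following form. For each $T$ in some family of nonempty sets of traders, there are a vector $z^T\in Z_T$ and a set $D_T$ of outsider profiles containing $\ell_{-T}$. The regions*
$$\{t\mid z^T\ll t_T,\ t_{-T}\in D_T\}$$
*are pairwise disjoint. The set $T$ trades at $z^T$ on its region, nobody trades elsewhere, and non-traders pay nothing. Under Assumption 1, each $z^T$ consists of a single price.*

Proof: Such a mechanism is a generalized posted price mechanism. Conversely, if a deterministic mechanism is robust and satisfies Assumptions 2 and 3, the distribution function of $\nu_T$ takes only the values zero and one. So $\nu_T$ is either zero or a unit mass at some $z^T$. In the latter case $\alpha_T(z^T,w)=\mu_T(h_T,w)\in\{0,1\}$, which defines $D_T$. Condition (7) says that the regions are disjoint. The last statement follows from Theorem 1. *Q.E.D.*

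By Lemma 2(b), the Corollary contains Yoon's theorem. By Lemma 2(a), it also applies to every deterministic robust mechanism that satisfies Assumption 2 and is non-bossy in allocation. Prices are then constant for each set of traders, although neither a common price nor non-bossiness in payments has been assumed.

None of the hypotheses of the characterization is redundant. Yoon's Example 2, in which a non-trader collects a bid-ask spread, violates only Assumption 2. His Example 3, in which the lower of two bids sets the price, violates only Assumption 3(ii). For Assumption 3(i), let seller 2 and buyer 2 face the posted price $1/2$. Let seller 1 and buyer 1 face the price $b_2$ if the second pair trades, and $1/2$ otherwise. This robust mechanism satisfies Assumptions 2 and 3(ii), but a trader's valuation sets a price.

One might hope to apply the usual definition of non-bossiness to lotteries word for word. The theorem would then be false, even with a common price.

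**Example 2.** There are one seller and two buyers. With probability $1/2$, a price is drawn uniformly from $(0,1)$ and posted to the seller and a uniformly chosen buyer. With probability $1/2$, the higher bidder trades at the lower bid, provided that $s<\min\{b_1,b_2\}<\max\{b_1,b_2\}$. This mechanism is robust and satisfies Assumptions 1 and 2.

A buyer's probability of trade is strictly increasing on $[s,1]$, and all her bids in $[0,s]$ give the same lottery. The seller's probability of trade is strictly decreasing on $[0,\max\{b_1,b_2\}]$, and there is no trade from the end of this interval on. So a player who does not change his own probability of trade does not change the lottery at all.

However, buyer 1 trades with probability at least $1/2$ when $s=b_2-\varepsilon$ and $b_1=b_2+\varepsilon$. A posted measure for this pair would have to put mass at least $1/2$ on every small interval of prices, which is impossible.

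## 3 The lottery mechanism

Could the probabilistic case be obtained simply by randomizing over deterministic mechanisms? Call a mechanism a *lottery mechanism* if it draws, independently of the reports, a deterministic robust mechanism that is non-bossy in allocation. We show that, even under strong non-bossiness, the answer is positive only in the smallest markets.

Suppose first that there is one seller. A *sequential posted price mechanism* is a list of distinct buyers with weakly decreasing prices in $(0,1)$. The first buyer whose valuation exceeds her price is proposed to the seller, and they trade if $s$ is below that price. These mechanisms appear in Yoon's Example 4. They are robust and satisfy Assumption 2. They are also non-bossy in the standard sense, since a seller who refuses one price would refuse all later ones.

**Lemma 4.** *Let $m=1$ and $n=2$. A strongly non-bossy robust mechanism satisfying Assumption 2 is equivalent to a lottery over sequential posted price mechanisms.*

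Proof: By Lemma 2, Propositions 1 and 2 apply. Identify a price vector for a pair with a price in $(0,1)$. Let $\nu_j^b$ be the measure for the seller and buyer $j$ when the other buyer bids $b$. By (2) and Proposition 2, $\nu_j^b$ decreases in $b$. By (2) for $T=\emptyset$, the probability of trade increases in $b_2$. At $b_1=1$ this says that, for $b<b'$ and every $s$,
$$(\nu_1^b-\nu_1^{b'})\big((s,1)\big)\le\nu_2^1\big((s,1)\cap[b,b')\big). \tag{8}$$

The function $(a,b)\mapsto(\nu_1^0-\nu_1^b)((0,a))$ on $[0,1]^2$ vanishes on the axes and has nonnegative increments on rectangles. It is left-continuous in $a$, and also in $b$ by (8) with $s=0$. It therefore defines a finite measure $\gamma_2$ on pairs $(\pi_1,\pi_2)\in(0,1)\times[0,1)$ with
$$\gamma_2\big(A\times[b,b')\big)=(\nu_1^b-\nu_1^{b'})(A).$$
Setting $s=0$ in (8) shows that the second marginal of $\gamma_2$ is at most $\nu_2^1$. Let $\lambda_2\ge0$ be the difference. Setting $b=0$ and $b'=s$ shows that $\gamma_2((s,1)\times[0,s))=0$ for every $s$. Hence $\pi_1\le\pi_2$ for $\gamma_2$-almost every pair.

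Exchanging the buyers gives a measure $\gamma_1$, carried by $\{\pi_2\le\pi_1\}$, whose first marginal is $\nu_1^1-\lambda_1$ for some $\lambda_1\ge0$.

Now use the list that puts buyer $j$ first and the other buyer second, at prices $(\pi_1,\pi_2)$, according to $\gamma_j$. Use the list containing only buyer $j$ according to $\lambda_j$. The total mass is $\nu_1^1((0,1))+\nu_2^1((0,1))$. This is the probability of trade at $s=0$ and $b_1=b_2=1$, so it is at most one. Assign the remaining probability to the empty list.

Buyer 1 is first on the list with a price in $A$ with probability $\nu_1^1(A)$. She is reached in second place with a price in $A$ with probability $\gamma_2(A\times[b_2,1))=\nu_1^{b_2}(A)-\nu_1^1(A)$. The sum is $\nu_1^{b_2}(A)$. Once reached, she trades exactly when her price lies in $(s,b_1)$. The same holds for buyer 2, and equivalence follows from Proposition 1. *Q.E.D.*

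The next two examples adapt known obstructions to the existence of a joint distribution. The first is of the kind that separates regular random choice from random utility (Block and Marschak, 1960; Falmagne, 1978). The second has the correlation pattern of Popescu and Rohrlich (1994). In both, the only price is $1/2$, and any unassigned probability goes to no trade.

**Example 3.** There are one seller and three buyers. If the seller and $a\ge1$ buyers accept the price, each accepting buyer trades with the seller with probability $\min\{1/2,1/a\}$.

**Example 4.** There are two sellers and two buyers. If exactly one seller and one buyer accept, they trade with probability $1/2$. If exactly three players accept, each of the two possible pairs trades with probability $1/4$. The one exception is the triple of seller 1 and both buyers, where each pair trades with probability $1/2$. If all four accept, all trade.

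Both are generalized posted price mechanisms. When a player switches from rejecting to accepting, every outcome in which he does not trade, including no trade, becomes weakly less likely. The outcomes in which he trades had probability zero before. So both mechanisms are strongly non-bossy.

**Theorem 2.** *The following statement holds if and only if $m+n\le3$: every strongly non-bossy robust mechanism satisfying Assumption 2 is equivalent to a lottery mechanism.*

Proof: The case $m=n=1$ follows from Theorem 1, and the case $(m,n)=(1,2)$ is Lemma 4. The case $(2,1)$ follows by exchanging the two sides and replacing each valuation and price $x$ by $1-x$.

A market with $m+n\ge4$ contains a submarket of size $(1,3)$, $(3,1)$ or $(2,2)$. Run Example 3, its mirror image, or Example 4 in that submarket, and ignore the other players. Suppose the resulting mechanism is equivalent to a lottery mechanism.

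For a deterministic component of the lottery, let $c(A)$ be the set of traders when the players in $A$ have their best types and all others have their worst types. By (TB), $c(A)\subseteq A$. Lowering non-traders one at a time shows that $c(A')=c(A)$ whenever $c(A)\subseteq A'\subseteq A$.

For a seller-buyer pair $P$, let $L_P$ be the event that the component drawn has $c(P)=P$. Let $P$ and $P'$ be two pairs with one player in common. Then $c(P\cup P')$ is $P$, $P'$ or empty. If it is one of the pairs, that pair also trades on its own. If it is empty, neither does. So $L_P\cup L_{P'}$ is exactly the event that $c(P\cup P')\ne\emptyset$.

In both examples each $L_P$ has probability $1/2$. In Example 3, any two of the three events have a union of probability one. They are thus pairwise disjoint up to null sets, which is impossible for three events of probability $1/2$.

In Example 4, the four pairs form a cycle in which neighbors share a player. Three of the four neighboring unions have probability $1/2$, so all four events coincide up to null sets. But the fourth union has probability one, a contradiction. *Q.E.D.*

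## 4 Conclusion

We have shown that the robust double auction mechanisms with zero payoff for the worst type and weak non-bossiness are, up to equivalence, exactly the generalized posted price mechanisms. The characterization allows any numbers of sellers and buyers, arbitrary randomization, and different prices for different traders. For deterministic mechanisms with zero payoff for the worst type, it shows that budget balance turns non-bossiness in the allocation into constant prices. We have also shown that, with four or more players, the class contains mechanisms that are not equivalent to any lottery over deterministic robust non-bossy mechanisms.

Our results do not describe the robust mechanisms that violate weak non-bossiness. Examples 1 and 2 show that their prices can depend on the valuations of traders as well as non-traders, and a characterization of this larger class remains open.
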